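\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\cube}{\square}
\newcommand{\LL}{\mathsf L}
\newcommand{\half}{\tfrac12}
\newcommand{\mc}{\operatorname{mc}}
\newcommand{\TV}{\operatorname{TV}}

\title{A Sharp Computational Threshold for\\ Reflected Schr\"odinger Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reflected Schr\"odinger bridges (SB) can be trained by bridge matching on the unit cube,
where the score and the bridges of reflected Brownian motion are explicit.
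We determine how far a convex domain may deviate from the cube before efficient computation breaks down.
If the walls of $[0,1]^d$ move inward by at most $d^{-1-\gamma}$, for some $\gamma>0$, the cube formulas still give
the transition density, score, bridge marginals and SB coupling of interior data with vanishing error.
If the walls may move by $d^{-1+\gamma}$, all four are NP-hard to approximate, at every fixed noise level.
For the log-density, the error made by ignoring the perturbation is the best achievable in polynomial time,
up to an arbitrarily small power of $d$.
The hard domains are fixed polytopes, so under a standard complexity assumption no amount of training
lets a polynomial-size network solve these problems.
They are also invisible to forward simulation: started from either marginal, reflected Brownian motion
agrees with that of the cube except with stretched-exponentially small probability.
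The difficulty comes from conditioning on both endpoints.
\end{abstract}

\section{Introduction}
Schr\"odinger bridges (SB) couple two distributions $\pi_0,\pi_1$ through the process closest in relative
entropy to a reference diffusion \citep{leonard2014}.
Iterative Markovian fitting (IMF) made them practical in high dimension by reducing training to regression
on bridges of the reference \citep{shi2023,peluchetti2023}.
When data lie in a domain $D$, reflected Brownian motion (RBM) is a natural reference,
because its paths never leave $D$ \citep{lou2023,deng2024}.

\citet{haggbom2026} combined the two ideas in reflected Schr\"odinger bridge matching (RSBM).
Their Markovian projection is valid for general reflected references.
Their algorithm needs the score and the bridge marginals of the reference, which they obtain for the unit cube
with zero drift. They leave other geometries and dynamics open, and suggest neural bridge samplers and
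$h$-transform approximators as a route.
They also record a conjecture of \citet{deng2024} pointing the other way: that high dimension will force
the use of simple domains.

There is some reason for optimism when $D$ is convex.
The long-time limit of the transition density is $1/\operatorname{vol}(D)$, which can be approximated in
polynomial time \citep{dyer1991}.
Our goal is to decide what happens at a fixed time. We find a threshold when the walls of the cube
are moved by about $1/d$.
Below it, the formulas of RSBM can be used unchanged (Theorem~\ref{thm:stable}).
Above it, the ingredients of RSBM are NP-hard to approximate, and so is the SB coupling itself, whatever
method is used to find it (Theorem~\ref{thm:hard}).
This proves a worst-case form of the conjecture.
The restriction to zero drift is necessary in a similar sense (Corollary~\ref{cor:drift}).

\paragraph{Notation}
The noise level $\sigma>0$ is fixed, and rational in statements about computation.
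For a convex body $D\subset\bR^d$, let $q^D_t(x,y)$ be the transition density of $\sigma W$ with normal reflection in $D$.
We write $\cube=[0,1]^d$, $q_t=q_t^{[0,1]}$, and $\phi_t$ for the density of $\mathcal N(0,\sigma^2t)$.
A convex body $D$ is \emph{$\eta$-close} to the cube if
\[
[\eta,1-\eta]^d\subseteq D\subseteq[0,1]^d .
\]
A point is \emph{$a$-interior} if it lies in $[a,1-a]^d$.
The norm $|\cdot|$ is Euclidean, $\TV$ is the largest difference in the probability of an event, and $u_+=\max(u,0)$.
Positive constants $c,C$ may change from line to line and never depend on the dimension.

\section{Related work}
\subsection{Reflected models and bridge simulation}
\citet{lou2023} use the explicit density on the cube to train reflected diffusion models.
\citet{fishman2023} treat other convex domains by simulating the forward process, and \citet{deng2024}
learn reflected SBs from forward--backward SDEs.
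\citet{nilsson2025} prove small-noise large deviations for reflected SBs on a fixed convex domain.
The work closest to ours is that of \citet{haggbom2026}, whose score formula and bridge sampler are the
approximations analyzed in Theorem~\ref{thm:stable}.

Bridges without a closed form are usually learned \citep{heng2025,baker2024}, or obtained by reweighting a
process guided by a simpler bridge \citep{delyon2006,schauer2017}.
We use the second idea as a proof device, with the cube bridge as the guide.

\subsection{Heat kernels and complexity}
On convex domains, $q^D$ satisfies the inequalities of \citet{liyau1986} and \citet{hamilton1993}.
Estimates derived from these typically lose factors exponential in $d$.
\citet{frank2026} obtain finer bounds that are uniform over convex sets, with constants depending on $d$,
and \citet{milman2009} proves dimension-free stability of the spectral gap.
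We need pointwise stability of the kernel itself, with the correct dependence on $d$.

\citet{gupta2024} show, assuming one-way functions, that posterior sampling can be hard when unconditional
diffusion sampling is easy. In their construction the difficulty is placed in the data distribution.
Here each marginal has one or two atoms, and the difficulty lies in the geometry.
Our construction uses the fact that many extra coordinates of a convex body can act as a convex potential,
which also underlies the hot spots counterexample of \citet{dedios2024}.
Keeping the structure fixed and placing the instance in the query follows \citet{bruck1990}.

\section{Reflected bridge matching}
The SB with reference RBM in $D$ is a mixture of reference bridges.
Its endpoint law is the unique coupling of $\pi_0$ and $\pi_1$ of the form
\begin{equation}\label{eq:static}
\Pi^D_{0,1}(dx,dy)=f_0(x)f_1(y)\,q_1^D(x,y)\,\pi_0(dx)\pi_1(dy).
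\end{equation}
We take \eqref{eq:static} as the definition also when the marginals have atoms.
The bridge from $x$ to $y$ has density $q_t^D(x,\cdot)q_{1-t}^D(\cdot,y)/q_1^D(x,y)$ at time $t$,
and drift $\sigma^2\nabla\log q^D_{1-t}(\cdot,y)$.
RSBM draws points from this density and regresses on this drift.
On the cube, both are available from
\begin{equation}\label{eq:images}
q_t^\cube(x,y)=\prod_{j=1}^d q_t(x_j,y_j),\qquad
q_t(u,u')=\sum_{l\in\mathbb Z}\phi_t\big(u-u'_{(l)}\big),
\end{equation}
where $u'_{(l)}$ is the mirror image of $u'$ in $[l,l+1]$.

We study four tasks, whose inputs are rational $a$-interior points:
\begin{itemize}
\item \emph{Density:} estimate $\log q_1^D(x,y)$.
\item \emph{Score:} estimate $\nabla_x\log q_1^D(x,y)$ in Euclidean norm.
\item \emph{Bridge:} sample the midpoint $X_{1/2}$ of the bridge from $x$ to $y$.
\item \emph{Coupling:} sample from \eqref{eq:static} for finitely supported $\pi_0,\pi_1$.
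\end{itemize}

\section{The threshold}
\subsection{Stability of the cube formulas}
\begin{theorem}\label{thm:stable}
Let $a\in(0,1/4]$. There are $C,\eta_0>0$, depending only on $\sigma$ and $a$, with the following property.
Let $D\subset\bR^d$ be $\eta$-close to the cube with $\eta\le\eta_0$, and put
$\varepsilon=C\eta d\log^4(1/\eta)$. For every $a$-interior $y$:
\begin{enumerate}[(i)]
\item $|\log q_t^D(x,y)-\log q_t^\cube(x,y)|\le\varepsilon$ for all $x\in D$ and $t\in[a,1]$.
\item If $x$ is $a$-interior and $\varepsilon\le1$, then
$|\nabla_x\log q_1^D(x,y)-\nabla_x\log q_1^\cube(x,y)|\le C\varepsilon\sqrt{\log(1/\eta)}$.
\item If $x$ is $a$-interior and $t\in[a,1-a]$, the time-$t$ marginals of the bridges from $x$ to $y$ in $D$
and in $\cube$ are within $3\varepsilon$ in total variation.
\item If $\pi_0,\pi_1$ are supported on $a$-interior points, then
$\TV(\Pi^D_{0,1},\Pi^\cube_{0,1})\le\varepsilon/2$.
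\end{enumerate}
\end{theorem}

All four errors vanish as $d\to\infty$ when $\eta\le d^{-1-\gamma}$.
No assumption is made on the smoothness of $\partial D$ or on the directions of its normals.
The proof, in Appendix~\ref{app:stable}, builds product sub- and supersolutions whose gradients point
toward, respectively away from, the inner cube.
They satisfy the required boundary inequality on every $\eta$-close domain at once.

\subsection{Hardness beyond the threshold}
\begin{theorem}\label{thm:hard}
For every rational $\sigma>0$ there is $a>0$ such that the following holds for all $0<\delta<\gamma<1$.
There is a sequence of polytopes $D_\nu\subset\bR^d$, $d=d(\nu)$, constructible in time polynomial in $\nu$,
that are $d^{-1+\gamma}$-close to the cube and have at most $3d$ facets.
On this sequence, each of the following is NP-hard under randomized reductions:
\begin{enumerate}[(i)]
\item the density task with error $d^{\gamma-\delta}$;
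\item the score task with error $d^{(\gamma-\delta)/2}$;
\item the bridge task with total variation error $0.99$, even after rounding all coordinates to $\{0,1\}$;
\item the coupling task with total variation error $0.49$, even for two-point marginals.
\end{enumerate}
Moreover, $\operatorname{vol}(D_\nu)\ge1-\exp(-d^{1-\gamma})$, and from every endpoint used in the reductions
the path laws on $[0,1]$ of RBM in $D_\nu$ and in $\cube$ are within $\exp(-d^{1-\gamma})$ in total variation.
\end{theorem}

A randomized polynomial-time algorithm for any of these tasks would give $\mathrm{NP}\subseteq\mathrm{BPP}$.
The instance is encoded in the endpoints only.
Hence polynomial-size circuits designed for $D_\nu$ and taking the endpoints as input would give
$\mathrm{NP}\subseteq\mathrm{P/poly}$.
This covers networks of polynomial size and precision, however they are trained, including networks
evaluated polynomially many times inside an SDE solver.

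The two theorems match on the whole range $0<\gamma<1$.
By Theorem~\ref{thm:stable}, formula \eqref{eq:images} solves the density task with error $O(d^\gamma\log^4d)$.
By Theorem~\ref{thm:hard}, reducing the exponent $\gamma$ by any fixed amount is NP-hard.

\subsection{Gibbs measures as bridge midpoints}
Theorem~\ref{thm:hard} rests on the next result, which shows that shallow convex cuts can reweight the midpoint
by a non-convex energy.

\begin{proposition}\label{prop:gibbs}
There are constants $J,A_0,c_\sigma,c,C>0$, depending only on $\sigma$, with the following property.
Let $A\ge A_0$, $1\le n,K,\beta\le A$ and $N\ge A^{256}$ be integers.
Let $\ell_1,\dots,\ell_K$ be affine functions on $[0,1]^n$ with $|\ell_k|\le A$ and $\|\nabla\ell_k\|_1\le A$. Put
\[
H(z)=\sum_{k=1}^K\sqrt{\ell_k(z)_+},\qquad \lambda=c_\sigma\beta,\qquad d=n+(J+1)KN .
\]
There is a polytope $D\subset\bR^d$, given by \eqref{eq:polytope}, that has at most $3d$ facets and is
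$CA^{33}/N$-close to the cube, and there are $x^\circ,y^\circ\in[c,1-c]^{d-n}$, such that the following hold.
Let $z_0,z_1\in[0,1]^n$, $x=(z_0,x^\circ)$ and $y=(z_1,y^\circ)$, and let $Z$ be the midpoint of the bridge
from $z_0$ to $z_1$ in $[0,1]^n$.
\begin{enumerate}[(i)]
\item $\big|\log q_1^D(x,y)-\log q_1^\cube(x,y)-\log\bE e^{\lambda H(Z)}\big|\le1/A$.
\item For the bridge from $x$ to $y$ in $D$, the first $n$ coordinates of $X_{1/2}$ lie in a Borel set $S$ with
probability at most
\[
\frac{\bE[e^{\lambda H(Z)};\,Z\in S^+]}{\bE e^{\lambda H(Z)}}+\frac1A ,
\]
where $S^+$ is the $1/A$-neighborhood of $S$ in the maximum norm.
\item $\operatorname{vol}(D)\ge1-Ce^{-cd}$. Started from $x$ or from $y$, the path laws on $[0,1]$ of RBM in $D$
and in $\cube$ are within $Ce^{-cd}$ in total variation.
\end{enumerate}
\end{proposition}

The proof is in Appendices~\ref{app:clock} and~\ref{app:gibbs}. Its main device is a \emph{clock}: a linear
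statistic of many coordinates that stays near zero under forward dynamics from either endpoint, but rises to
a nondegenerate maximum at $t=1/2$ under the bridge.
The $k$th family of cuts is active only when the clock is within $\tau^2\ell_k(z)$ of its maximum, with $\tau$ small.
It is therefore active for a time proportional to $\tau\sqrt{\ell_k(z)_+}$, and this is how linear constraints
produce a square root.
While active, the cuts push the clock back toward its terminal value, which makes the terminal condition
more likely. Their push on $z$ is smaller by a factor $\tau^2$ and can be neglected.

\subsection{Reference processes with drift}
Replacing the cuts by a potential gives the corresponding statement on the cube itself.

\begin{corollary}\label{cor:drift}
There are polynomial-time constructible convex, piecewise affine functions $V_\nu$ on unit cubes,
with Lipschitz constants tending to zero, such that for RBM with drift $-\nabla V_\nu$ the density task with
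error $1$ and the tasks (iii) and (iv) of Theorem~\ref{thm:hard} are NP-hard under randomized reductions.
\end{corollary}

\subsection{Limitations and comparison with reflected diffusion models}
A reflected diffusion model is the time reversal of the forward process started from the data.
For the marginals in Theorem~\ref{thm:hard}(iv), that process has essentially the same law in $D_\nu$ as in the cube.
So the cube formulas give an accurate diffusion model on $D_\nu$ for each marginal separately,
while coupling the two by an SB is NP-hard.

The hardness results are worst-case and asymptotic, and the polynomials in the reduction have large degree.
They make no prediction for a particular dataset.
Nor is every domain far from the cube hard. On the simplex $\{0\le x_1\le\dots\le x_d\le1\}$, sorting coordinates
shows that the density is the permanent of $(q_t(x_i,y_j))_{i,j}$, which can be approximated efficiently
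\citep{jerrum2004}.
Theorem~\ref{thm:stable} requires a fixed margin $a$ in space and time, and we do not claim that its logarithmic
factors are necessary.

\section{Discussion}
We have located, up to a factor $d^{o(1)}$, the size of the convex perturbations of the cube that reflected bridge
matching tolerates. Extensions to other geometries must use more than convexity, a short list of facets and
good conditioning. They need special structure in the domain or assumptions on the data.

The obstruction is specific to reflection. On a time grid, a Brownian bridge \emph{conditioned} to stay in a convex body
is a Gaussian restricted to a convex set, and can be sampled in polynomial time \citep{lovasz2007}.
Conditioned references may thus be a better starting point on general convex domains.
It remains open whether reflected bridges are hard when both endpoints are drawn uniformly from the domain.

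\appendix
\section{Theory and proofs}
We use the following facts about a convex body $D$.
Reflected SDEs with constant volatility and Lipschitz drift have unique strong solutions, and the reflection acts
at $x\in\partial D$ in directions $\mathbf n$ with $\langle\mathbf n,\xi-x\rangle\ge0$ for all $\xi\in D$
\citep{tanaka1979}.
For a polytope, a measurable selection writes the reflection term as a sum of the constraint normals times
nondecreasing local times, each of which grows only when its constraint is tight.
The density $q^D$ is symmetric, positive and continuous on $(0,\infty)\times D\times D$ \citep{bass1991}.
Finally, a positive solution $U$ of the Neumann problem for $\partial_tU=\frac{\sigma^2}2\Delta U$ satisfies
\begin{align}
U(t,y)&\le(t'/t)^{d/2}\exp\Big(\frac{|\xi-y|^2}{2\sigma^2(t'-t)}\Big)U(t',\xi),\qquad 0<t<t',\label{eq:liyau}\\
\tfrac12\sigma^2t\,|\nabla\log U(t,\cdot)|^2&\le\log\big(\sup U(0,\cdot)/U(t,\cdot)\big).\label{eq:hamilton}
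\end{align}
These are the Li--Yau and Hamilton inequalities. They hold on $\mathrm{RCD}(0,d)$ spaces, which include all convex
bodies \citep{garofalo2014,jiang2016}.

\subsection{Proving Theorem~\ref{thm:stable}}\label{app:stable}
Here constants depend on $\sigma$ and $a$, $\eta$ is small, and $\LL=\log(1/\eta)$.
Each bound in (i) uses a function $h(s,x)=\prod_jh_j(s,x_j)$.

\paragraph{Lower bound in (i).}
Define $\theta\le C\eta$ by $a\tanh(\theta/2)=\eta$, and set
\[
h_j(s,u)=\sum_{l\in\mathbb Z}e^{-\theta|l|}\phi_s\big(u-y_{j,(l)}\big).
\]
Then $h$ solves the heat equation. Also $\partial_u\log h_j=(M_j(u)-u)/(\sigma^2s)$, where $M_j(u)$ is the average
of the images weighted by the terms of the sum.
The function $M_j$ is nondecreasing, since its derivative is a positive multiple of a variance.
At $u=0$, pair $l\ge0$ with $-l-1$. The two images are opposite and their weights have ratio $e^{-\theta}$,
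so the pair has mean $y_{j,(l)}\tanh(\theta/2)\ge\eta$.
Thus $M_j(0)\ge\eta$, and in the same way $M_j(1)\le1-\eta$.

It follows that $x+\sigma^2s\nabla\log h\in[\eta,1-\eta]^d\subseteq D$, and hence
$\langle\mathbf n,\nabla h\rangle\ge0$ on $\partial D$.
It\^o's formula gives $\bE_xh(s,X_t)\ge h(t+s,x)$ for RBM in $D$.
Letting $s\to0$ yields $q_t^D(x,y)\ge h(t,x)$.
Under the weights in \eqref{eq:images}, the mean of $|l|$ is at most $C$.
By Jensen's inequality, $h_j(t,u)\ge e^{-C\theta}q_t(u,y_j)$, so $q_t^D\ge e^{-C\eta d}q_t^\cube$.

\paragraph{Upper bound in (i).}
Let $s_0=64\eta^2$, $s\in[s_0,2]$ and $f(u)=\log(q_s(u,y_j)+\eta)$. We claim that
\begin{equation}\label{eq:fprime}
|f'(u)|\le C\sqrt{\LL/s},\qquad |f'(u)|\le C_1\LL^2\min(u,1-u)/\sqrt s .
\end{equation}
Call an image near if it is within $C_0\sqrt{s\LL}$ of $u$.
For large $C_0$, the other images contribute at most $\eta$ to $|q_s'|+|q_s''|$, because $s\ge\eta^2$.
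Near images satisfy $|\phi_s'|\le C\sqrt{\LL/s}\,\phi_s$ and $|\phi_s''|\le C(\LL/s)\phi_s$.
This proves the first bound, and the second when $\min(u,1-u)\ge a/2$.
If $\min(u,1-u)\le a/2$, near images exist only for $s\ge c/\LL$, so $|f''|\le C\LL^2$.
Since $f'(0)=f'(1)=0$, the claim follows.

Now put $\theta=4C_1\LL^2\eta\le1$ and $h_j=e^{f+\psi}$, where
\[
\psi(s,u)=\theta\big(e^{-u/\sqrt s}+e^{-(1-u)/\sqrt s}\big)+C_2\theta\sqrt{\LL}\,\log(s/s_0).
\]
We have $|\psi'|\le\theta/\sqrt s$, $0\le\psi''\le2\theta/s$ and $\partial_s\psi\ge C_2\theta\sqrt{\LL}/s$.
For large $C_2$, the first bound in \eqref{eq:fprime} gives
\[
\big(\partial_s-\tfrac{\sigma^2}2\partial_u^2\big)h_j
=h_j\Big[\partial_s\psi-\tfrac{\sigma^2}2\big(\psi''+\psi'^2+2f'\psi'\big)\Big]\ge0 .
\]
Moreover $\psi'(0)\le-\theta/(2\sqrt s)$, as $s\le2$. With $\chi=\theta/(2\eta\sqrt s)$, and using $\sqrt s\ge8\eta$,
\[
\partial_u\log h_j\le-\frac{\theta}{2\sqrt s}+\Big(\frac{2\theta}s+\frac{C_1\LL^2}{\sqrt s}\Big)u\le\chi(u-\eta).
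\]
Symmetrically, $\partial_u\log h_j\ge\chi(u-1+\eta)$.
So $x-\chi^{-1}\nabla\log h\in[\eta,1-\eta]^d$, and $\langle\mathbf n,\nabla h\rangle\le0$ on $\partial D$.
By It\^o's formula, for $t\in[a,1]$,
\begin{equation}\label{eq:super}
\int_Dq^D_{t+\eta}(x,\xi)\,h(s_0,\xi)\,d\xi\le h(t+\eta+s_0,x)\le e^{C\eta d\LL^4}q_t^\cube(x,y).
\end{equation}
The last step uses $\psi\le C\eta\LL^4$, and that $q_t$ is bounded below and Lipschitz in $t$ on $[a,2]$.

By \eqref{eq:liyau}, $q_t^D(x,y)e^{-|\xi-y|^2/(2\sigma^2\eta)}\le e^{C\eta d}q^D_{t+\eta}(x,\xi)$.
Multiply by $\prod_j\phi_{s_0}(\xi_j-y_j)\le h(s_0,\xi)$ and integrate over the box $\|\xi-y\|_\infty\le a/2$,
which lies in $D$.
On the left, each coordinate contributes a factor of at least $1-s_0/(2\eta)-Cs_0\ge1-C\eta$.
Together with \eqref{eq:super}, this proves (i).

In particular, $e^{-Cd}\le q_t^D(\cdot,y)\le e^{Cd}$ for $t\in[1/2,1]$. Applying \eqref{eq:hamilton} from time $1/2$ gives
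\begin{equation}\label{eq:lip}
|\nabla_x\log q_t^D(x,y)|\le C\sqrt d,\qquad t\in[3/4,1].
\end{equation}

\paragraph{Part (ii).}
We use a stopped Bismut formula. Let $X$ be the cube bridge from $x$ to $y$, with drift $\mu$.
Stop it at $\varsigma$, the minimum of $s_1\le1/4$ and the exit time from $[a/2,1-a/2]^d$.
In this box, $R(s,\xi)=q^D_{1-s}(\xi,y)/q^\cube_{1-s}(\xi,y)-1$ solves
$(\partial_s+\mu\cdot\nabla+\frac{\sigma^2}2\Delta)R=0$, with $|R|\le2\varepsilon$ and $|\nabla R|\le C\sqrt d$.

Let $e_0$ be a unit vector and $\dot e_s=\nabla\mu(s,X_s)e_s$. The matrix $\nabla\mu$ is diagonal and bounded,
so $|e_s|\le C$. Differentiating the equation for $R$ shows that $Y_s=\langle\nabla R(s,X_s),e_s\rangle$ is a martingale
up to $\varsigma$. By the product rule, so is
$(s_1-s)Y_s+\sigma^{-1}R(s,X_s)\int_0^s\langle e,dW\rangle$. Taking expectations,
\[
|Y_0|\le C\sqrt d\;\bP(\varsigma<s_1)+C\varepsilon/\sqrt{s_1}\le Cd^{3/2}e^{-c/s_1}+C\varepsilon/\sqrt{s_1}.
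\]
Since $\varepsilon\le1$ implies $d\le1/\eta$, choosing $s_1$ to be a small multiple of $1/\LL$ gives
$|\nabla R(0,x)|\le C\varepsilon\sqrt{\LL}$. The difference of the scores is $\nabla R/(1+R)$, which proves (ii).

\paragraph{Parts (iii) and (iv).}
By (i) and symmetry, the bridge density in $D$ is at most $e^{3\varepsilon}$ times that in the cube.
The distance is therefore at most $1-e^{-3\varepsilon}$.
For (iv), add the two relative entropies between the couplings.
The factors $f_0,f_1$ in \eqref{eq:static} are bounded above and below, and they cancel because the marginals agree.
Pinsker's inequality gives
$4\TV^2\le\int\log(q_1^D/q_1^\cube)\,d(\Pi^D_{0,1}-\Pi^\cube_{0,1})\le2\varepsilon\TV$. \qed

\subsection{A clock that only bridges can see}\label{app:clock}
From now on constants depend only on $\sigma$.
Let $\rho_t(u;u_0,u_1)=q_t(u_0,u)q_{1-t}(u,u_1)/q_1(u_0,u_1)$ be the density of the one-dimensional bridge.
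Its mean $m(t;u_0,u_1)$ is continuous on $[0,1]^3$ and smooth for $0<t<1$.

\begin{lemma}\label{lem:clock}
There are finitely many rational pairs $(u_0^j,u_1^j)\in(0,1)^2$ and rational weights $\alpha_j$, $j\le J$, such that:
\begin{enumerate}[(i)]
\item $\sum_j\alpha_j\delta_{u_0^j}=\sum_j\alpha_j\delta_{u_1^j}=0$.
\item The function $m(t)=\sum_j\alpha_jm(t;u_0^j,u_1^j)$ has $m_*:=m(\half)>0$ and
$m_*-m(t)\ge c(t-\half)^2$ on $[0,1]$. For some $\kappa>0$,
$m_*-m(t)=\kappa(t-\half)^2+O(|t-\half|^4)$.
\item The function $p(t)=-\sum_j\alpha_j\int_0^1\partial_u\log q_{1-t}(u,u_1^j)\,\rho_t(u;u_0^j,u_1^j)\,du$
has $p(\half)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $P(u_0,u_1)=\rho_{1/2}(0;u_0,u_1)-\rho_{1/2}(1;u_0,u_1)$.
Let $E$ be the space of continuous functions on $[0,1]$ that vanish at both ends and are $C^2$ on $[\frac14,\frac34]$,
with norm $\sup|f|+\sup_{[1/4,3/4]}|f''|$.
Each family satisfying (i) defines a point $(m,\sum_j\alpha_jP(u_0^j,u_1^j))$ of $E\times\bR$.
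We first show that $(t(1-t),1)$ lies in the closure of these points.

This closure is a linear subspace. By the Hahn--Banach theorem, it suffices to check that every continuous
functional vanishing on it also vanishes at $(t(1-t),1)$.
Such a functional has the form $(f,P)\mapsto\mathcal T(f)+bP$, where
\[
\mathcal T(f)=\int_{(0,1)}f\,d\mu_1+\int_{[1/4,3/4]}f''\,d\mu_2
\]
for finite signed measures $\mu_1,\mu_2$. We use this formula also when $f$ does not vanish at the ends.
The four corners of a rational rectangle, with alternating signs, satisfy (i). Hence, by continuity,
\[
\mathcal T\big(m(\cdot\,;u_0,u_1)\big)+bP(u_0,u_1)=F(u_0)+G(u_1)
\]
for continuous $F,G$. Multiply by $q_1(u_0,u_1)\cos(\pi ju_0)\cos(\pi ku_1)$ and integrate.
Write $\lambda_1=\pi^2\sigma^2/2$, $\omega=\lambda_1(j^2-k^2)$ and $F_{jk}=\int_0^1F(u)\cos(\pi ju)\cos(\pi ku)\,du$,
and let $U(u)=u$. Since $\cos(\pi ju)$ is an eigenfunction of $q_t$ with eigenvalue $e^{-\lambda_1j^2t}$,
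\begin{equation}\label{eq:fourier}
U_{jk}\,\mathcal T(e^{-\omega t})+b\big(1-(-1)^{j+k}\big)e^{-\omega/2}=F_{jk}+e^{-\omega}G_{jk}.
\end{equation}
Fix $l\ge1$, set $j=k+l$ and let $k\to\infty$.
The left side tends to zero by dominated convergence, and the right side tends to
$\half\int_0^1F(u)\cos(\pi lu)\,du$.
So $F$ is constant. By symmetry $G$ is constant too, and the right side of \eqref{eq:fourier} vanishes for $j\ne k$.

For odd $j+k$ we have $U_{jk}=-\pi^{-2}\big((j-k)^{-2}+(j+k)^{-2}\big)$.
The pairs $(3,0)$ and $(5,4)$ give the same $\omega$ but different $U_{jk}$, which forces $b=0$.
The pairs $(k+1,k)$ then give $\mathcal T(e^{-(2k+1)\lambda_1t})=0$ for all $k\ge0$.
These exponentials span a dense subspace of $C^2[0,1]$ by the Weierstrass theorem.
Hence $\mathcal T(t(1-t))=0$, as required.

Choose a family that approximates $(t(1-t),1)$ within $1/100$, and average it with the family obtained by
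swapping all start and end points. Swapping replaces $m(t)$ by $m(1-t)$ and preserves $P$.
The resulting $m$ is symmetric about $\half$, has $m''\le-1$ on $[\frac14,\frac34]$, is below $0.2$ outside this
interval, and has $m(\half)\ge0.24$. This gives (ii).
Finally, the Fokker--Planck equation of the bridge gives
$0=m'(\half)=-\sigma^2p(\half)+\frac{\sigma^2}2\sum_j\alpha_jP(u_0^j,u_1^j)$, which proves (iii).
\end{proof}

\subsection{Proving Proposition~\ref{prop:gibbs}}\label{app:gibbs}
Put $\tau=A^{-32}$ and $B=\beta/\tau$, so that $N\ge\tau^{-8}$. Throughout, $A$ is large.
Split the coordinates as $(z,w,v)$. Here $z\in[0,1]^n$, the \emph{wall} coordinates are $w_{ki}$ with $k\le K$, $i\le N$,
and the \emph{clock} coordinates are $v_{ji}$ with $j\le J$, $i\le KN$.
For a rational $\hat m$ within $\tau^3$ of $m_*$, define
\begin{equation}\label{eq:polytope}
\begin{gathered}
s(v)=\frac1{KN}\sum_{j,i}\alpha_jv_{ji},\qquad g_k=\tau^2\ell_k(z)+s(v)-\hat m,\\
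D=\Big\{(z,w,v)\in\cube:\ w_{ki}\ge\frac BN\,g_k\ \text{ for all }k,i\Big\}.
\end{gathered}
\end{equation}
Since $|g_k|\le C$, this polytope is $\eta$-close to the cube with $\eta=CA^{33}/N\le\tau^3$.
In $x^\circ$ and $y^\circ$, all wall coordinates equal $\half$, and $v_{ji}$ equals $u_0^j$ and $u_1^j$ respectively.
Then $s=0$ at both endpoints.

We call the new constraints \emph{cuts}. Their inward normals are $\mathbf n_{ki}=e_{ki}-(B/N)\nabla g_k$,
where $e_{ki}$ is the unit vector of $w_{ki}$.
A cut can be tight or violated only where $g_k\ge0$, and hence only where $s\ge m_*/2$.

We will use the following uniform law of large numbers.
Let $Y^1,\dots,Y^{N'}$ be i.i.d.\ reflected diffusions in $[0,1]$ on a time interval of length at most one,
with volatility $\sigma$ and bounded drift. For bounded Lipschitz $f$ and $\theta\in(0,1)$,
\begin{equation}\label{eq:lln}
\bP\Big(\sup_t\Big|\frac1{N'}\sum_if(t,Y^i_t)-\bE f(t,Y^1_t)\Big|>C\theta\Big)\le C\theta^{-2}e^{-cN'\theta^2}.
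\end{equation}
To see this, apply Hoeffding's inequality at the points of a time grid of mesh $\theta^2$, and to the
oscillations of the $Y^i$ over each grid interval, whose means are at most $C\theta$.

\paragraph{Part (iii).}
By Lemma~\ref{lem:clock}(i), $s$ has mean zero under the uniform law on the cube, and at all times under RBM in the cube
started from $x$ or $y$.
Hoeffding's inequality gives the volume bound.
By \eqref{eq:lln} with a small constant $\theta$, the cube RBM reaches $\{s\ge m_*/2\}$ before time one with probability
at most $Ce^{-cd}$. Otherwise it coincides with the RBM in $D$, by pathwise uniqueness.

\paragraph{Local times.}
Consider the reflected process in $D$ whose drift on each wall coordinate is a bounded function $\mu^w(t,w_{ki})$.
Let $L_{ki}$ be the local time multiplying $\mathbf n_{ki}$, and $L^0_{ki}$ that of the constraint $w_{ki}\ge0$. Set
\[
\Lambda_k=\frac1N\sum_iL_{ki},\qquad\Gamma_k=\Lambda_k+\frac1N\sum_iL^0_{ki},\qquad\Lambda=\sum_k\Lambda_k .
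\]
It\^o's formula for $\Phi_k=\frac1{2N}\sum_i(1-w_{ki})^2$ gives
\begin{equation}\label{eq:ito}
\Gamma_k(t)-\frac1N\sum_i\int_0^tw_{ki}\,dL_{ki}
=\Phi_k(0)-\Phi_k(t)+\int_0^t\frac1N\sum_i\Big(\frac{\sigma^2}2-(1-w_{ki})\mu^w\Big)dt'+M_k(t).
\end{equation}
The $M_k$ are orthogonal continuous martingales with quadratic variation at most $\sigma^2/N$ on $[0,1]$.
On a cut, $w_{ki}\le\eta\le\half$. Therefore $\Lambda_k\le C+2M_k$, and for $t\le1$ and $\theta\ge0$,
\begin{equation}\label{eq:moments}
\bE\Lambda(t)\le CK,\qquad\bE e^{\theta\Lambda(t)}\le\exp\big(CK\theta+2\sigma^2K\theta^2/N\big).
\end{equation}

\paragraph{The final time interval.}
Since $|\nabla s|\le C/\sqrt d$, every point $\xi$ on a cut has $|\xi-y|^2\ge cd$.
For $t\le1$, formula \eqref{eq:images} gives
$q_t(u,u')+|\partial_uq_t(u,u')|\le Ct^{-3/2}e^{-(u-u')^2/(2\sigma^2t)}$.
So $|\nabla_\xi q_t^\cube(\xi,y)|\le\sqrt d\,(Ct^{-3/2}e^{-c/t})^d$ on the cuts.
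Fix a constant $T\in(\frac34,1)$ such that $Ct^{-3/2}e^{-c/t}\le e^{-2}\min q_1$ for $t\le2(1-T)$.

Apply It\^o's formula to $q^\cube_{1-T+\epsilon-t}(X_t,y)$ on $[0,1-T]$, for RBM in $D$ started at any $\xi\in D$.
The heat equation and the Neumann condition on the cube leave only the cut terms.
By \eqref{eq:moments}, their expectation is at most $Cd^{3/2}e^{-2d}(\min q_1)^d$ in absolute value.
The sets $D$ and $\cube$ agree near $y$, so letting $\epsilon\to0$ gives
\begin{equation}\label{eq:final}
\sup_{\xi\in D}\big|q^D_{1-T}(\xi,y)-q^\cube_{1-T}(\xi,y)\big|\le e^{-d}q_1^\cube(x,y).
\end{equation}

\paragraph{Change of measure.}
Let $h(t,\xi)=q^\cube_{1-t}(\xi,y)$ for $t\le T$.
Each component of $\nabla\log h$ depends on one coordinate, vanishes when that coordinate is $0$ or $1$,
and is bounded and Lipschitz with constant $C$.
For RBM in $D$ started at $x$, It\^o's formula gives $h(T,X_T)=h(0,x)\,\mathcal E\,e^\Psi$.
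Here $\mathcal E$ is the stochastic exponential of $\sigma\int\nabla\log h\cdot dW$ at time $T$, and
\[
\Psi=\sum_{k,i}\int_0^T\langle\nabla\log h,\mathbf n_{ki}\rangle\,dL_{ki}.
\]
Under $d\tilde\bP=\mathcal E\,d\bP$, the process is reflected in $D$ and has drift $\sigma^2\nabla\log h$.
Write $\bE^{x,y}_D$ for expectation under the bridge in $D$. By \eqref{eq:final}, for $0\le F\le1$,
\begin{equation}\label{eq:guided}
\Big|\frac{q_1^D(x,y)}{q_1^\cube(x,y)}\,\bE_D^{x,y}F(X_{1/2})-\tilde\bE\big[F(X_{1/2})e^\Psi\big]\Big|\le e^{-d}.
\end{equation}
On a cut we have $w_{ki}=(B/N)g_k$, and so
\begin{equation}\label{eq:rate}
\langle\nabla\log h,\mathbf n_{ki}\rangle=\frac BN\big(\hat p_t+O(g_k)+O(A\tau^2)\big),\qquad
\hat p_t=-\frac1{KN}\sum_{j,i}\alpha_j\,\partial_u\log q_{1-t}(v_{ji},u_1^j).
\end{equation}
Thus $|\Psi|\le CB\Lambda(T)$. As $B\le N$, \eqref{eq:moments} yields $\tilde\bE e^{2|\Psi|}\le\exp(CA^2/\tau)$.

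\paragraph{Comparison with the cube bridge.}
Work under $\tilde\bP$. Let $\bar X=(\bar z,\bar w,\bar v)$ have the same starting point, drift function and
Brownian motion as $X$, but be reflected in the cube.
Its coordinates are independent one-dimensional bridges on $[0,T]$, so we may take $Z=\bar z_{1/2}$.

Let $\Delta$ be a coordinate of $X-\bar X$, which has bounded variation.
When $\Delta>\eta$, that coordinate of $X$ exceeds $\eta$ and that of $\bar X$ is below $1$, so the reflections at
its own walls can only decrease $\Delta$. For a wall coordinate, this includes its cut.
Likewise, they can only increase $\Delta$ when $\Delta<0$.
The remaining push from the cuts has total variation zero on $w$, at most $CB\Lambda(T)/(KN)$ on each $v_{ji}$,
and at most $B\tau^2A\Lambda(T)$ on each coordinate of $z$.
If $\Lambda(T)\le CK$, Gronwall's inequality therefore gives, on $[0,T]$,
\begin{equation}\label{eq:couple}
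\|w-\bar w\|_\infty+\|v-\bar v\|_\infty\le C\tau^3,\qquad\|z-\bar z\|_\infty\le CA^3\tau .
\end{equation}

Let $\Omega_1$ be the event that $\sup|M_k|\le\tau^3$ for all $k$, and that the following averages for $\bar X$ stay
within $C\tau^3$ of their means on $[0,T]$:
the averages of $u$ and $\partial_u\log q_{1-t}(u,u_1^j)$ over the clock coordinates of each type $j$,
and the averages of $(1-u)^2$ and $(1-u)\mu^w(t,u)$ over each wall group $k$.
By \eqref{eq:lln} and the exponential martingale inequality, $\tilde\bP(\Omega_1^c)\le\exp(-c\tau^{-2})$.
The Cauchy--Schwarz inequality then gives $\tilde\bE[e^\Psi;\Omega_1^c]\le e^{-A}$.

On $\Omega_1$ we have $\Lambda(T)\le CK$, so \eqref{eq:couple} holds. Uniformly in $t\le T$,
\begin{equation}\label{eq:limits}
s(v_t)=m(t)+O(\tau^3),\qquad\hat p_t=p(t)+O(\tau^3),\qquad\Gamma_k(t)=\int_0^tr(t')\,dt'+O(\tau^3),
\end{equation}
where $r(t)=\frac{\sigma^2}2\rho_t(0;\half,\half)$.
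For the last identity, note that the right side of \eqref{eq:ito}, evaluated for $\bar X$, has mean $\int_0^tr$.
This follows by integrating the Fokker--Planck equation against $(1-u)^2/2$.

\paragraph{Evaluating the weight.}
We remain on $\Omega_1$. By \eqref{eq:limits} and Lemma~\ref{lem:clock}(ii), every $g_k(X_t)$ is negative outside the window
$I=\{|t-\half|\le C\sqrt A\,\tau\}$. Let $\omega=\sup_{t\in I}\|z_t-Z\|_\infty$. For $t\in I$,
\[
\tau^{-2}g_k(X_t)=\ell_k(Z)-\kappa\,(t-\half)^2/\tau^2+O(A\omega+\tau).
\]
So $g_k>0$ on an interval centered at $\half$, and $g_k<0$ outside another such interval.
Both intervals, possibly empty, lie in $I$ and have length
$2\tau\sqrt{\ell_k(Z)_+/\kappa}+O(\tau\sqrt{A\omega+\tau})$.

We always have $d\Lambda_k\le d\Gamma_k$. Equality holds where $g_k>0$, because then $w_{ki}>0$, and
$d\Lambda_k=0$ where $g_k<0$. By \eqref{eq:limits}, $\Lambda_k(T)\le C\sqrt A\,\tau$ and
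\[
\Lambda_k(T)=2\tau\,r(\half)\sqrt{\ell_k(Z)_+/\kappa}+O\big(\tau\sqrt{A\omega+\tau}+A\tau^2\big).
\]
When a cut is tight, $0\le g_k\le CA\tau^2$, so the bracket in \eqref{eq:rate} equals $p(\half)+O(\sqrt A\,\tau)$.
Define $c_\sigma=2r(\half)p(\half)/\sqrt\kappa>0$. Since $B\tau=\beta$,
\begin{equation}\label{eq:weight}
\Psi=\lambda H(Z)+O\big(A^2\sqrt{A\omega+\tau}+A^3\tau\big),\qquad|\Psi|\le CA^{5/2}.
\end{equation}

Let $\Omega_2=\{\sup_{t\in I}\|\bar z_t-Z\|_\infty\le A^{-8}\}$.
The drift of $\bar z$ is bounded in each coordinate and $|I|\le CA^{-31}$, so Gaussian tail bounds give
$\tilde\bP(\Omega_2^c)\le Cn\exp(-cA^{15})$.
By \eqref{eq:weight}, $\tilde\bE[e^\Psi;\Omega_1\setminus\Omega_2]\le e^{-A}$.
Since $0\le\lambda H\le CA^{5/2}$, the complement of $\Omega_1\cap\Omega_2$ also contributes at most $e^{-A}$ to
$\bE e^{\lambda H(Z)}$, which is at least one.
On $\Omega_1\cap\Omega_2$ we have $\omega\le2A^{-8}$, and hence
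\[
\Psi=\lambda H(Z)+O(A^{-3/2}),\qquad\|z_{1/2}-Z\|_\infty\le1/A .
\]
Taking $F=1$ in \eqref{eq:guided} gives
$q_1^D(x,y)/q_1^\cube(x,y)=(1+O(A^{-3/2}))\,\bE e^{\lambda H(Z)}$, which proves (i).
Taking $F=\mathbf 1\{z\in S\}$ and dividing by this identity proves (ii). \qed

\subsection{Proving Theorem~\ref{thm:hard}}
We reduce from computing the maximum cut $\mc(G)$ of an unweighted graph $G$ on $\nu$ vertices,
which is NP-hard \citep{garey1976}. We may assume that $\nu$ is large.

\paragraph{Encoding a graph.}
The vector $z$ consists of spins $\zeta\in[0,1]^\nu$, one register for each unordered pair of vertices, and a
switch register indexed by $0$. Each register has $\nu^{13}$ coordinates and stores one bit.
The spins start and end at $\half$.
A pair register starts at $\frac34$ if the pair is an edge and at $\frac14$ otherwise, and it ends at $\half$.
The switch starts at $\half$ and ends at $\frac34$ (on) or $\frac14$ (off).

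The midpoint of a register coordinate has mean $\half\pm c_1$ according to its bit. Here $c_1>0$, because
$q_{1/2}(\cdot,\half)$ is symmetric about $\half$, while $q_{1/2}(\frac14,u)-q_{1/2}(\frac14,1-u)$ is the positive
transition density on $[0,\half)$ with killing at $\half$.
Put $\chi=10^{-4}\nu^{-4}$. For each register $e$, choose a rational affine function $b_e$ of its average,
independent of $G$ and with bounded slope, whose mean at the midpoint is within $\chi/2$ of the stored bit.
For each ordered pair $i\ne j$, let
\[
\ell_{ij}(z)=2(\zeta_i-\zeta_j)-1+2(b_{\{i,j\}}-1)+2(b_0-1).
\]
Apply Proposition~\ref{prop:gibbs} with $K=\nu(\nu-1)$, $\beta=\nu^2$ and $A=\nu^{15}$.
The resulting polytope $D$ does not depend on $G$. Denote the endpoints by $x^G$, $y^{\rm on}$ and $y^{\rm off}$.

Suppose the switch is on. By Hoeffding's inequality, all $b_e(Z)$ are within $\chi$ of their bits outside an event of
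probability $e^{-c\nu^5}$. This event contributes $o(1)$ to $\bE e^{\lambda H(Z)}$, because $\lambda H\le C\nu^4$.
Outside it, $|H(Z)-H_G(\zeta)|\le2K\sqrt\chi\le1/50$, where
\[
H_G(\zeta)=\sum_{\{i,j\}\in G}\sqrt{(2|\zeta_i-\zeta_j|-1)_+}\,.
\]
Each term is at most one, and it vanishes unless $\zeta_i$ and $\zeta_j$ lie on opposite sides of $\half$.
So $H_G(\zeta)$ is at most the size of the cut obtained by rounding $\zeta$.
Conversely, $H_G\ge\mc(G)-1/50$ when $\zeta$ is within $\chi$, in maximum norm, of the indicator of a maximum cut.
This has probability at least $(c\chi)^\nu=e^{-o(\lambda)}$, independently of the registers.
Proposition~\ref{prop:gibbs}(i) now gives
\begin{equation}\label{eq:maxcut}
\Big|\log\frac{q_1^D(x^G,y^{\rm on})}{q_1^\cube(x^G,y^{\rm on})}-\lambda\mc(G)\Big|\le\frac\lambda{10}.
\end{equation}
For $y^{\rm off}$, the same argument gives \eqref{eq:maxcut} with $0$ in place of $\mc(G)$.

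\paragraph{The domains.}
Choose integers $Q,S$ with $(\gamma-\delta)S+16\le Q\le\gamma S-500$ and $S-Q-2\ge3840$.
These exist for large $S$. Take $N=\nu^{S-Q-2}\ge A^{256}$ and $M=\nu^Q$.
Let $D_\nu=D^M$ be the Cartesian power, and repeat the endpoints in every factor.
Its dimension $d$ is of order $\nu^S$. Consequently
\[
CA^{33}/N\le d^{\gamma-1},\qquad M/n\ge d^{\gamma-\delta},\qquad CMe^{-cd/M}\le\exp(-d^{1-\gamma}).
\]
With Proposition~\ref{prop:gibbs}(iii), this gives the claims on closeness, volume and forward path laws.
All endpoints are $a$-interior for some $a=a(\sigma)$.
The data of Lemma~\ref{lem:clock} are finitely many fixed rationals, and $m_*$, $c_1$, $c_\sigma$ and $\log q_1^\cube$ can be
computed to inverse polynomial accuracy from \eqref{eq:images}. So the construction takes polynomial time.

\paragraph{Part (i).}
For $D_\nu$, the logarithm in \eqref{eq:maxcut} is multiplied by $M$.
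An error of $d^{\gamma-\delta}\le M\le M\lambda/10$ therefore still determines the integer $\mc(G)$.

\paragraph{Part (ii).}
Integrate the score, with $y=y^{\rm on}$, along the segment from $x^\emptyset$ to $x^G$, and subtract the known
integral for the cube. By \eqref{eq:maxcut}, the result is within $M\lambda/5$ of $M\lambda\mc(G)$.
The segment has length at most $\sqrt{Mn}$, so score errors of size $d^{(\gamma-\delta)/2}\le\sqrt{M/n}$ change
the integral by at most $M$.
The integrand is polynomially bounded by \eqref{eq:lip}. Hence polynomially many uniform points on the segment
estimate the integral within a further error $M$, with high probability.
Interior parabolic estimates bound the derivative of the integrand by $\exp(\operatorname{poly}(d))$, so points with
polynomially many bits suffice.
Only $z$ varies along the segment, so Proposition~\ref{prop:gibbs}(iii) covers these points too.

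\paragraph{Part (iii).}
Let $S_G$ be the set of $z$ whose rounded spins are not a maximum cut.
On $S_G^+$ we have $H_G\le\mc(G)-1+\nu^2/\sqrt A$.
The estimates leading to \eqref{eq:maxcut} show that the fraction in Proposition~\ref{prop:gibbs}(ii) is $o(1)$.
So the rounded midpoint of the bridge from $x^G$ to $y^{\rm on}$ gives a maximum cut with probability $1-o(1)$.
A sampler with error $0.99$ does so with probability at least $0.01-o(1)$. We repeat it and keep the best cut.

\paragraph{Part (iv).}
Let $\pi_0$ be uniform on $\{x^G,x^{G'}\}$ and $\pi_1$ uniform on $\{y^{\rm on},y^{\rm off}\}$.
Let $\vartheta$ be the mass that \eqref{eq:static} gives to $\{(x^G,y^{\rm on}),(x^{G'},y^{\rm off})\}$. Then
\[
\Big(\frac{\vartheta}{1-\vartheta}\Big)^2=
\frac{q_1^{D_\nu}(x^G,y^{\rm on})\,q_1^{D_\nu}(x^{G'},y^{\rm off})}
{q_1^{D_\nu}(x^G,y^{\rm off})\,q_1^{D_\nu}(x^{G'},y^{\rm on})}.
\]
The corresponding ratio for the cube equals one, because the two starting points and the two end points differ in
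disjoint sets of coordinates.
By \eqref{eq:maxcut}, the logarithm of the right side is within $2M\lambda/5$ of $M\lambda(\mc(G)-\mc(G'))$.

Given a graph $G_0$ and a positive integer $k$ not exceeding its number of edges, let $G$ be two disjoint copies of $G_0$.
Let $G'$ be a bipartite graph with $2k-1$ edges on the same vertices.
Then $\vartheta=1-o(1)$ if $\mc(G_0)\ge k$, and $\vartheta=o(1)$ otherwise.
A majority vote over samples with error $0.49$ decides which case holds. \qed

\medskip
The atoms in (iv) can be replaced by uniform laws on cubes of side $1/d$.
By \eqref{eq:lip} and \eqref{eq:static}, this changes the displayed ratio of masses only by a bounded factor.

\subsection{Proving Corollary~\ref{cor:drift}}
Keep the notation of Appendix~\ref{app:gibbs}, remove the cuts, and let $V=B\sum_k(g_k)_+$.
This function is convex, with Lipschitz constant at most $BK(A\tau^2+C/\sqrt{KN})\le CA^3\tau$.
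Set $\Lambda_k(t)=\int_0^t\mathbf 1\{g_k>0\}\,dt'$ and $\Gamma_k(t)=t$.
The drift $-\nabla V\,dt=-B\sum_k\nabla g_k\,d\Lambda_k$ acts on $z$ and $v$ exactly as the cuts did.

It is supported in $\{s\ge m_*/2\}$, so \eqref{eq:final} holds for the new transition density by the same proof.
Formula \eqref{eq:guided} holds with $\Psi=B\sum_k\int_0^T(\hat p_t+O(A\tau^2))\,d\Lambda_k$.
The bounds \eqref{eq:moments} are immediate, as is the last identity in \eqref{eq:limits} with $r\equiv1$.
The rest of the proof of Proposition~\ref{prop:gibbs}(i) and (ii) is unchanged.
The reductions for parts (i), (iii) and (iv) of Theorem~\ref{thm:hard} then apply with $M=1$ and $N=A^{256}$. \qed

\end{document}
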